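\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\man}{\mathcal{M}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\tail}{\overline{\Phi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\rch}{rch}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\title{Sharp Thresholds for Random Fourier Embeddings of\\ Gaussian Kernels on Manifolds and Arbitrary Sets}
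\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random Fourier Features turn the Gaussian kernel distance into an ordinary Euclidean distance. Dutta and Dutta showed that about $d^2\e^{-2}\log N$ features preserve all kernel distances on a $d$-dimensional submanifold of $\R^N$ up to relative error $\e$. They later reduced this to $O(\e^{-2}(d+\log(V/\delta)))$, where $V$ is a normalized volume and $\delta$ the failure probability, and gave a lower bound of order $d/\e^2$.

We determine the required number of features, including its leading constant, for every manifold and in fact for every bounded set. It equals
\[
  \Bigl(1+O\bigl(\tfrac1{\log(1/\e)}\bigr)\Bigr)\frac{Q^2}{\e^2},
\]
where $Q$ is the $(1-\delta)$-quantile of the supremum of an explicit Gaussian process on the chords of the set. The error term is uniform in the set, the ambient dimension, the bandwidth and $\delta\le1/2$. Up to absolute constants, $Q^2$ is the sum of the squared Gaussian width of the directions of short chords, the metric entropy at the scale of the bandwidth, and $\log(1/\delta)$.

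It follows that the volume term is necessary on every manifold whose reach is at least four times the bandwidth. On some curves of small reach, on the other hand, the best earlier bound is too large by a factor $N/\log N$. For a fixed manifold with two tangent spaces in general position, the threshold is asymptotic to $\min\{2d,N\}\,\e^{-2}\log(1/\sigma)$ as $\e$ and the bandwidth $\sigma$ tend to zero.
\end{abstract}

\noindent\textbf{Keywords:} random Fourier features, kernel distance, manifolds, Gaussian width, sharp threshold

\section{Introduction}

Many kernel methods for clustering, matching and search see their input only through the \emph{kernel distance}, the distance between the images of two points in a Hilbert space. For the Gaussian kernel this space is infinite-dimensional. The \emph{Random Fourier Features} (RFF) of Rahimi and Recht~\cite{RR} replace it by a Euclidean space, with two coordinates for each sampled frequency. The cost of every later computation grows with the number of frequencies, so one wants to sample as few as possible.

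Chen and Phillips~\cite{CP} showed that RFF preserve Gaussian kernel distances with small \emph{relative} error on finite sets and on balls. This is the kernel counterpart of the Johnson--Lindenstrauss lemma. Dutta and Dutta~\cite{DD1,DD2} extended the guarantee to submanifolds of positive reach, with a number of features bounded in terms of dimension, volume and reach. Their bounds are sufficient conditions with unspecified constants, and they are known to have the right order only when the volume is small. This leaves the following question.

\medskip
\noindent\textbf{Problem.} Given a manifold, or any bounded set $X\subset\R^N$, at what number of frequencies does the RFF map begin to preserve all Gaussian kernel distances on $X$ up to relative error $\e$? Which geometric properties of $X$ determine this number?
\medskip

We answer the first question up to a factor $1+o(1)$ as $\e\to0$, uniformly over all sets. We answer the second by a formula that is accurate up to absolute constants.

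\subsection{Preliminaries and Related Work}

The Gaussian kernel of bandwidth $\sigma$ and its kernel distance are given by
\[
 K_\sigma(x,y)=e^{-\|x-y\|^2/(2\sigma^2)},\qquad D_{K_\sigma}(x,y)^2=2\bigl(1-K_\sigma(x,y)\bigr).
\]
For independent frequencies $\omega_1,\dots,\omega_t\sim\mathcal N(0,\sigma^{-2}I_N)$, the RFF map is
\begin{equation}\label{eq:rff}
 \phi(x)=t^{-1/2}\bigl(\cos\ip{\omega_i}{x},\ \sin\ip{\omega_i}{x}\bigr)_{i\le t}\in\R^{2t}.
\end{equation}
We study the event
\begin{equation}\label{eq:goal}
 (1-\e)D_{K_\sigma}(x,y)^2\le\|\phi(x)-\phi(y)\|^2\le(1+\e)D_{K_\sigma}(x,y)^2
 \qquad\text{for all }x,y\in X,
\end{equation}
and write $t^*$ for the least $t$ at which it has probability at least $1-\delta$.

For a $d$-dimensional ball of radius $r\ge\sigma$, Chen and Phillips~\cite{CP} obtained $t^*=O(\frac d{\e^2}\log\frac{dr}{\sigma\e\delta})$, with a lower bound that matches up to logarithmic factors. Cheng, Jiang, Wei and Wei~\cite{CJWW} treated other kernels on finite sets. Sriperumbudur and Szab\'o~\cite{SS} found optimal rates for the additive error.

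Let $\man\subset\R^N$ be a compact $d$-dimensional $C^2$ submanifold without boundary, with reach $\rch(\man)$. The main theorem of Dutta and Dutta~\cite[Theorem~1.1]{DD1} states that
\begin{equation}\label{eq:DD1}
 t^*=O\Bigl(\frac d{\e^2}\log\frac{\vol(\man)^2N^{2d}}{\vol(B^d_1)^2\rch(\man)^{2d}\e^{2d+1}\delta}\Bigr),
\end{equation}
where $B^d_r$ is a $d$-dimensional ball of radius $r$. Their sequel~\cite{DD2} is the work closest to ours. It uses chaining to prove
\begin{equation}\label{eq:DD2}
 t^*=O\Bigl(\frac{d+\log(V_\man/\delta)}{\e^2}\Bigr),\qquad
 V_\man:=\max\Bigl\{e,\ \frac{\vol(\man)}{\vol(B^d_{\min\{\rch(\man),\sigma\}})}\Bigr\}.
\end{equation}
The same bound, with $V$ in place of $V_\man$, is shown there for sets whose chord directions and long chords have $\eta$-entropy $O(\log V+d\log(e/\eta))$. That paper also proves $t^*=\Omega(d/\e^2)$ for small constant $\delta$, which matches \eqref{eq:DD2} when $\log V_\man=O(d)$. It further covers Gaussian scale mixtures, which we do not consider.

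For random \emph{linear} maps, Gordon's theorem~\cite{Gor} bounds the embedding dimension by the Gaussian width of the chord directions. Manifolds were treated in~\cite{BW,EW,Dir,IST}. For hyperplane tessellations, Oymak and Recht~\cite{OR} and Dirksen, Mendelson and Stollenwerk~\cite{DMS} gave bounds that add a covering number to a local Gaussian width. Our Theorem~\ref{thm:geom} has a similar shape.

Gaussian approximation of maxima and of suprema of empirical processes was developed by Chernozhukov, Chetverikov and Kato~\cite{CCK13,CCK14}. Yao, Erichson and Lopes~\cite{YEL} used the bootstrap to estimate quantiles of the RFF error on finite sets. Such results depend on the number of coordinates or on covering numbers. We need an approximation whose error is small compared with the Gaussian supremum itself, with no further assumption on the index set.

\subsection{Our Contributions}

Let $X\subset\R^N$ be a bounded set with at least two points, and let
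\[
 \Z:=\{(x-y)/\sigma:\ x,y\in X,\ x\ne y\}
\]
be its set of rescaled \emph{chords}. Let $G$ be the centered Gaussian process on $\R^N\setminus\{0\}$ with covariance
\begin{equation}\label{eq:cov}
 \E\,G(\Delta)G(\Delta')=\frac{\cosh\ip{\Delta}{\Delta'}-1}{(e^{\|\Delta\|^2/2}-1)(e^{\|\Delta'\|^2/2}-1)}.
\end{equation}
For a random variable $Y$ put $q_\delta(Y):=\inf\{x:\Pr[Y>x]\le\delta\}$, and define
\[
 Q:=q_\delta\Bigl(\sup_{\Delta\in\Z}|G(\Delta)|\Bigr).
\]

\begin{theorem}[Sharp threshold for kernel-distance preservation]\label{thm:main}
There are absolute constants $C,\e_0>0$ with the following property. Let $X\subset\R^N$ be bounded with at least two points, and let $\sigma>0$, $\e\in(0,\e_0]$ and $\delta\in(0,1/2]$. Put $\theta=C/\log(1/\e)$.
\begin{enumerate}[label=(\roman*)]
\item If $t\ge(1+\theta)Q^2/\e^2$, then \eqref{eq:goal} holds with probability at least $1-\delta$.
\item If $t\le(1-\theta)Q^2/\e^2$, then \eqref{eq:goal} holds with probability less than $1-\delta$.
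\end{enumerate}
\end{theorem}

\begin{remark}
For fixed $X$, $\sigma$ and $\delta$, the value $Q^2/\e^2$ is what the central limit theorem predicts as $\e\to0$. The content of the theorem is that $\theta$ depends on $\e$ alone. The prediction remains accurate at a fixed $\e$ when the dimension, the volume, the curvature and $1/\delta$ are arbitrarily large. Part (ii) concerns the map \eqref{eq:rff} and makes no claim about other embeddings.
\end{remark}

The size of $Q$ can be read from two geometric quantities. Let $n_\sigma$ be the largest size of a subset of $X$ whose pairwise distances exceed $\sigma$, and let
\[
 S_\sigma:=\Bigl\{\frac{x-y}{\|x-y\|}:\ x,y\in X,\ 0<\|x-y\|\le\sigma\Bigr\}.
\]
The Gaussian width of a set $A$ is $w(A):=\E\sup_{a\in A}|\ip ga|$, where $g$ is a standard Gaussian vector and $w(\emptyset)=0$. We write $\asymp$ for equality up to absolute constant factors.

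\begin{theorem}[Geometric form of the threshold]\label{thm:geom}
For all $X$, $\sigma$ and $\delta$ as in Theorem~\ref{thm:main},
\[
 Q^2\asymp w(S_\sigma)^2+\log n_\sigma+\log(1/\delta).
\]
\end{theorem}

Together, the two theorems give an analogue of Gordon's theorem for Gaussian kernel distances, and its converse for every set. For manifolds they yield the following.

\begin{corollary}[Manifolds]\label{cor:man}
Let $X=\man\subset\R^N$ be a compact $C^2$ submanifold without boundary, of dimension $d\ge1$. Let $\e\le\e_0$ and $\delta\le1/2$.
\begin{enumerate}[label=(\roman*)]
\item If $\sigma\le\rch(\man)/4$, then $t^*\asymp\e^{-2}\bigl(d+\log V_\man+\log(1/\delta)\bigr)$.
\item Suppose that $\dim(T_x\man+T_y\man)=\min\{2d,N\}$ for some $x,y\in\man$. Fix $\man$ and $\delta$, and let $\e$ and $\sigma$ tend to zero at arbitrary rates. Then
\[
 t^*=(1+o(1))\,\min\{2d,N\}\,\frac{\log(1/\sigma)}{\e^2}.
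\]
\end{enumerate}
\end{corollary}

The upper bound in (i) is \eqref{eq:DD2}. The new part is that all three terms are necessary on each such manifold. In particular, a planar circle of radius $r\gg\sigma$ needs $\Omega(\e^{-2}\log(r/\sigma))$ frequencies, so the reach in \eqref{eq:DD1} has to be capped in terms of the bandwidth, as it is in \eqref{eq:DD2}. When the reach is small, our upper bound can be of much lower order than the earlier ones.

\paragraph{Example [A wrinkled circle].}
Take $\sigma=1$ and $N\ge3$. Let $\gamma\colon\R\to\R^{N-2}$ be smooth and $2\pi$-periodic with $\|\gamma'\|\le N^{-1/2}$, and let $\man=\{(\cos s,\sin s,\gamma(s)):s\in\R\}$. The last $N-2$ coordinates of any chord direction have norm at most $\frac\pi2N^{-1/2}$, so $w(S_1)\le\sqrt2+\pi/2$. The curve has length less than $8$, so $n_1\le8$. Hence $t^*\asymp\e^{-2}\log(1/\delta)$ for every such $\gamma$.

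Now let $\gamma'$ be an odd function that visits $2^{N-2}$ points at pairwise distances at least $\frac12N^{-1/2}$. Such points exist in the ball of radius $N^{-1/2}$ by a volume comparison. The unit tangents then have entropy $\Omega(N)$ at a scale of order $N^{-1/2}$. So the entropy hypothesis of~\cite{DD2} forces $d+\log V=\Omega(N/\log N)$, and both \eqref{eq:DD2} and its extension to general sets ask for $\Omega(\e^{-2}N/\log N)$ frequencies.

\subsection{Proof Ideas}

Let $R(\Delta)$ be the ratio of the squared RFF distance to the squared kernel distance along a chord $\Delta$. The process $\sqrt t\,(R-1)$ has covariance \eqref{eq:cov}. We must show that its supremum behaves like that of $G$ as soon as $t/Q^2$ is large. There are three obstacles.

First, $R$ has a $0/0$ singularity at the origin, and chords may occur at infinitely many length scales. We avoid chaining over these scales. The Maurey--Pisier inequality followed by Chevet's inequality replaces each summand by its derivative. After two such steps the singular factor has disappeared, and the contraction principle applies.

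Second, no single net is adequate. A net on which Gaussian approximation is available has $e^{o(t)}$ points, and the scales below it may carry a constant fraction of the supremum. We keep these scales. On a small patch, $R$ is close to its linearization, which is conditionally \emph{exactly} Gaussian. The patch therefore adds an almost deterministic offset to the error at its center, provided that its radius times the square root of the entropy of the net is $o(Q)$. This condition can fail at every fixed scale. Talagrand's majorizing measure theorem shows that it holds if each chord may choose its own scale. That choice is the source of the error $1/\log(1/\e)$.

Third, $\delta$ may be exponentially small in the dimension, so additive errors in probability are too crude. We run Lindeberg's replacement argument with multiplicative errors, and use Gaussian isoperimetry to convert them into a small shift of the quantile.

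\subsection{Applications}

The guarantees in~\cite{DD1} for kernel $k$-means, kernel distance matching and nearest-neighbor search are deterministic consequences of \eqref{eq:goal}. They therefore hold on any bounded set with the number of features in Theorem~\ref{thm:main}(i). Theorem~\ref{thm:geom} also settles the order of $t^*$ for standard models. For a $d$-dimensional ball of radius $r$, and for the $k$-sparse vectors of norm at most $r$ in $\R^N$, the usual width and packing estimates give, respectively,
\[
 \e^2t^*\asymp d\log\Bigl(2+\frac r\sigma\Bigr)+\log\frac1\delta,
 \qquad
 \e^2t^*\asymp k\log\frac{eN}k+k\log\Bigl(2+\frac r\sigma\Bigr)+\log\frac1\delta .
\]

\subsection{Roadmap}

Section~\ref{sec:prelim} lists the tools we use. Section~\ref{sec:R} bounds the error up to constants. Section~\ref{sec:local} analyzes one patch, and Section~\ref{sec:global} combines the patches into a Gaussian approximation. Section~\ref{sec:final} bounds $Q$ from below and proves Theorems~\ref{thm:main} and~\ref{thm:geom}. Section~\ref{sec:man} proves Corollary~\ref{cor:man}.

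\section{Background and Preliminaries}\label{sec:prelim}

The letters $c,C$ denote positive absolute constants that may change from line to line, and logarithms are natural. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm of a random variable ($p\ge1$), and $\rad(A)=\sup_{a\in A}\|a\|$. The standard normal upper tail is $\tail$. Suprema of processes are taken over countable dense subsets, so they are increasing limits of finite maxima. Expectations and the quantiles $q_\delta$ both pass to such limits.

\subsection{Probabilistic Inequalities}

The following facts are classical. See~\cite{LT,Ver} for (P1)--(P4), \cite[Theorem~2.2]{Pis} for (P5), and~\cite{Tal} for (P6).

\begin{enumerate}[label=(P\arabic*)]
\item \emph{Concentration.} Call $F$ \emph{$L$-concentrated} if $\Pr[|F-\E F|>x]\le2e^{-x^2/(2L^2)}$ for all $x>0$. This holds for an $L$-Lipschitz function of a standard Gaussian vector, and for the supremum of a bounded Gaussian process with variances at most $L^2$. It also holds for a function of $t$ independent variables, each of which can change it by at most $2L/\sqrt t$. For $L$-concentrated variables,
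\[
 \|F-\E F\|_p\le CL\sqrt p,\qquad \E\max_{j\le m}F_j\le\max_{j\le m}\E F_j+L\sqrt{2\log m}+CL,
\]
and $|q_\delta(F)-\E F|\le CL\sqrt{\log(1/\delta)}$ when $\delta\le1/2$.

\item \emph{Isoperimetry.} Let $F$ be an $L$-Lipschitz function of a standard Gaussian vector with $\Pr[F>x]=\tail(z)$. For $y\ge0$, we have $\Pr[F>x+Ly]\le\tail(z+y)$ and $\Pr[F>x-Ly]\ge\tail(z-y)$.

\item \emph{Sudakov--Fernique.} The expected supremum of a centered Gaussian process is monotone in the $L^2$ norms of its increments. In particular, $m$ jointly Gaussian centered variables at pairwise $L^2$ distances at least $a$ have expected maximum at least $a(\sqrt{\log m}-C)$. Also, $w(F(A))\le2Lw(A)$ for every $L$-Lipschitz map $F$ with $F(0)=0$ (\emph{contraction}).

\item \emph{Chevet.} If $\Omega$ is a $t\times N$ standard Gaussian matrix, $V\subset\R^t$ and $A\subset\R^N$, then
\[
 \E\sup_{v\in V,\,a\in A}|\ip v{\Omega a}|\le C\bigl(\rad(V)w(A)+\rad(A)w(V)\bigr).
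\]

\item \emph{Maurey--Pisier.} Let $g,g'$ be independent standard Gaussian vectors and $F$ a smooth map into $\R^m$ with $F(g)$ integrable. For convex $\Psi\ge0$, we have $\E\Psi(F(g)-\E F(g))\le\E\Psi(\frac\pi2DF(g)g')$.

\item \emph{Majorizing measures.} Every finite $A\subset\R^N$ has partitions $\mathcal A_k$, $k\ge0$, into at most $2^{2^k}$ parts, such that the part $A_k(a)$ containing $a$ satisfies
\[
 \sum_{k\ge0}2^{k/2}\diam A_k(a)\le C\,\E\max_{a'\in A}\ip g{a'}\qquad\text{for all }a\in A.
\]
\end{enumerate}

We also use Bernstein's inequality, Gaussian symmetrization and Dudley's entropy bound in their textbook forms~\cite{Ver}. Put $w_p(A):=w(A)+\sqrt p\,\rad(A)$. Then
\begin{equation}\label{eq:image}
 \|\rad(\Omega A)\|_p\le C\bigl(\sqrt t\,\rad(A)+w_p(A)\bigr),\qquad \|w(\Omega A)\|_p\le C\sqrt t\,w_p(A).
\end{equation}
The first bound is (P4), with $V$ the unit ball, combined with (P1). For the second, write $w(\Omega A)=\E_\xi\sup_a|\ip{\Omega^\top\xi}a|$ with $\xi$ standard Gaussian in $\R^t$. For fixed $\xi$, the vector $\Omega^\top\xi$ has the law of $\|\xi\|g$, so Minkowski's inequality and (P1) apply.

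\subsection{The Kernel Distance Ratio}

Replacing $X$ by $X/\sigma$, we assume $\sigma=1$ until Section~\ref{sec:man}. Let $\Omega$ be the matrix with rows $\omega_i$. Write $S=S_1$, $n=n_1$, and
\[
 W:=1+w(S)+\sqrt{\log n},\qquad B:=W+\sqrt{\log(1/\delta)}.
\]
For $\Delta=ru$ with $r>0$ and $\|u\|=1$, the ratio of the two squared distances in \eqref{eq:goal} is
\[
 R_t(\Delta)=\frac1t\sum_{i=1}^tf_r(\ip{\omega_i}u),\qquad f_r(a):=\frac{1-\cos ra}{1-e^{-r^2/2}}.
\]
Thus \eqref{eq:goal} is the event $\err_t\le\e$, where $\err_t:=\sup_{\Z}|R_t-1|$. Put $\mu_t:=\E\err_t$. For a function $h$ on $\R^N$, put $\nu_t[h]:=t^{-1/2}\sum_{i\le t}(h(\omega_i)-\E h(\omega_i))$.

Since $\E\cos\ip g\Delta=e^{-\|\Delta\|^2/2}$, we have $\E R_t=1$ and
\begin{equation}\label{eq:coscov}
 \operatorname{Cov}\bigl(\cos\ip g\Delta,\cos\ip g{\Delta'}\bigr)=e^{-(\|\Delta\|^2+\|\Delta'\|^2)/2}\bigl(\cosh\ip\Delta{\Delta'}-1\bigr)\ge0.
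\end{equation}
So $\sqrt t\,(R_t-1)$ has covariance \eqref{eq:cov}. Its variance at $\Delta$ is $\frac12(1+e^{-\|\Delta\|^2/2})^2\in[\frac12,2]$.

\begin{lemma}[Bounds for one feature]\label{lem:f}
Let $\bar r:=\max\{r,1\}$. For all $r>0$ and $a\in\R$,
\begin{gather*}
 \tfrac13(r/\bar r)^2\le1-e^{-r^2/2}\le(r/\bar r)^2,\qquad 0\le f_r(a)\le6(1+a^2),\qquad |\partial_rf_r(a)|\le C(1+|a|^3),\\
 |f_r'(a)|\le3\bar r\max\{|a|,1\},\qquad |f_r''(a)|\le3\bar r^2,\qquad f_r'(a)^2\le6\bar r^2f_r(a).
\end{gather*}
\end{lemma}

\begin{proof}
The first estimate follows from the concavity of $1-e^{-x}$ and from $1-e^{-1/2}>\frac13$. The bounds on $f_r$, $f_r'$ and $f_r''$ then follow from $1-\cos x\le\min\{2,x^2/2\}$, $|\sin x|\le\min\{1,|x|\}$ and $\sin^2x\le2(1-\cos x)$. For $r\ge1$, direct differentiation gives $|\partial_rf_r(a)|\le C(1+|a|)$. For $r\le1$, differentiate the identity
\[
 f_r(a)=\frac{r^2}{1-e^{-r^2/2}}\;a^2\int_0^1(1-y)\cos(yra)\,dy,
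\]
whose first factor is smooth on $[0,1]$.
\end{proof}

\subsection{Geometry of the Chord Set}

Let $T:=\{0\}\cup\{ru:u\in S,\ 0\le r\le1\}$. This set is symmetric and $w(T)=w(S)$. Let $S_\infty$ be the set of directions of all chords.

\begin{lemma}[Covering the chords]\label{lem:cover}
The set $\Z\cup S$ is covered by at most $n^2$ translates of $T+T$. Moreover, $w(S_\infty)\le CW$.
\end{lemma}

\begin{proof}
Let $X_0\subset X$ consist of $n$ points with pairwise distances greater than $1$. Every point of $X$ is within distance $1$ of $X_0$, so $X\subset X_0+T$. Hence $\Z\cup S\subset(X_0-X_0)+T+T$.

If $\|\Delta\|>1$ and $\Delta=z+v$ with $z\in X_0-X_0$ and $v\in T+T$, then $\|z\|\le3\|\Delta\|$. Therefore $|\ip g\Delta|/\|\Delta\|\le3|\ip gz|/\|z\|+|\ip gv|$, where the first term is absent if $z=0$. The second claim now follows from (P1).
\end{proof}

\section{Some Uniform Bounds for the Function $R$}\label{sec:R}

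This section bounds $\err_t$ up to constants. The first lemma trades a family of functions for the family of their derivatives.

\begin{lemma}[Passing to derivatives]\label{lem:diff}
Let $A=\{u_1,\dots,u_m\}\subset\R^N$, with repetitions allowed. Let $\psi_{j,i}\colon\R\to\R$, for $j\le m$ and $i\le t$, be smooth with bounded second derivatives. Let $V\subset\R^t$ be the random set of the $m$ vectors $v_j=(\psi_{j,i}'(\ip{\omega_i}{u_j}))_{i\le t}$, and put $F_j=\sum_i\psi_{j,i}(\ip{\omega_i}{u_j})$. Then
\[
 \Bigl\|\max_j|F_j-\E F_j|\Bigr\|_p\le C\bigl(w_p(A)\,\|\rad(V)\|_p+\rad(A)\,\|w(V)\|_p\bigr).
\]
\end{lemma}

\begin{proof}
By (P5), the left side is at most $\frac\pi2\|\max_j|\ip{v_j}{\Omega'u_j}|\|_p$, where $\Omega'$ is an independent copy of $\Omega$. Condition on $\Omega$. The mean of this maximum is bounded by (P4), and it is a $\rad(V)\rad(A)$-Lipschitz function of $\Omega'$. Apply (P1), and then take the $L^p$ norm in $\Omega$.
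\end{proof}

\begin{lemma}[Expected error]\label{lem:mean}
The sequence $\mu_t$ is nonincreasing, and $\mu_t\le C(W/\sqrt t+W^2/t)$.
\end{lemma}

\begin{proof}
An average of $t+1$ terms is the mean of its leave-one-out averages, so $\mu_{t+1}\le\mu_t$ by the triangle inequality. For the bound it suffices to treat finitely many chords. Let $\xi_i,\xi_i'$ be independent standard normal variables, independent of $\Omega$.

\emph{Short chords.} Here the maxima run over chords $ru$ with $r\le1$ and $u\in S$. Apply Lemma~\ref{lem:diff} with $p=1$ to the functions $f_r$. Since $|f_r'(a)|\le3|a|$, we have $\rad(V)\le3\rad(\Omega S)$, and \eqref{eq:image} gives
\[
 t\,\E\max|R_t(ru)-1|\le CW(\sqrt t+W)+C\,\E\max\Bigl|\sum_i\xi_if_r'(\ip{\omega_i}u)\Bigr|.
\]
The function $f_r'$ is odd, so the last sum is centered given $\xi$. Apply Lemma~\ref{lem:diff} again, conditionally on $\xi$, to the functions $\xi_if_r'$. We have $f_r''(a)=c_r\cos ra$ with $0<c_r\le3$. So now $\rad(V)\le3\|\xi\|$, and
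\[
 \E\max\Bigl|\sum_i\xi_if_r'(\ip{\omega_i}u)\Bigr|\le CW\sqrt t+C\,\E\max\Bigl|\sum_i\xi_i'\xi_i\cos\ip{\omega_i}{ru}\Bigr|.
\]
Write $\cos=1+(\cos-1)$ and use contraction with respect to $\xi'$. The last expectation is at most
\[
 \sqrt t+2\,\E\sup_{v\in T}\Bigl|\Bigl\langle\sum_i\xi_i'\xi_i\omega_i,v\Bigr\rangle\Bigr|\le\sqrt t\,\bigl(1+2w(S)\bigr).
\]

\emph{Long chords.} For each translate $z+T+T$ in Lemma~\ref{lem:cover}, let
\[
 F_z=\sup_{v\in T+T}\bigl|\nu_t[\cos\ip{\cdot}{z+v}]\bigr|.
\]
Symmetrize, and apply contraction to the functions $y\mapsto\cos(\ip{\omega_i}z+y)-\cos\ip{\omega_i}z$. This gives $\E F_z\le C(1+w(S))$. One frequency changes $F_z$ by at most $2/\sqrt t$, so $\E\max_zF_z\le CW$ by (P1). Finally, $\sqrt t\,|R_t(\Delta)-1|\le3\max_zF_z$ for every chord with $\|\Delta\|>1$.
\end{proof}

\begin{lemma}[Concentration of the error]\label{lem:conc}
For all $t,p\ge1$,
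\[
 \bigl\|\sqrt{1+\err_t}-\sqrt{1+\mu_t}\bigr\|_p\le C\sqrt{p/t}.
\]
If $t\ge\max\{W^2,p\}$, then $\sqrt t\,\err_t\le C(W+\sqrt p)$ with probability at least $1-e^{-p}$.
\end{lemma}

\begin{proof}
Write $\sqrt{1+\err_t}=\max\{F_1,F_2\}$, where $F_1$ and $F_2$ are the suprema of $\sqrt{1+|R_t-1|}$ over the chords of length at most $1$ and greater than $1$. An empty supremum is read as $1$.

For a short chord, Lemma~\ref{lem:f} gives $\|\nabla_\Omega R_t\|^2\le6R_t/t\le6(1+|R_t-1|)/t$. Hence $F_1$ is $C/\sqrt t$-Lipschitz in $\Omega$. For a long chord we have $0\le f_r\le6$, so one frequency changes $F_2$ by at most $3/t$. By (P1), $\sqrt{1+\err_t}$ is within $C\sqrt{p/t}$ of the constant $\max\{\E F_1,\E F_2\}$ in $L^p$. The case $p=2$ shows that this constant is within $C/\sqrt t$ of $\|\sqrt{1+\err_t}\|_2=\sqrt{1+\mu_t}$. The second claim follows from the first, Markov's inequality and Lemma~\ref{lem:mean}.
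\end{proof}

\section{Local Approximation on a Single Patch}\label{sec:local}

We now show that the largest error on a small patch is nearly the error at its center plus a constant. This constant need not be small. What matters later is that it does not depend on $t$.

\begin{lemma}[A patch contributes a fixed offset]\label{lem:patch}
Let $r>0$, let $u$ be a unit vector, and let $H\subset u^\perp$ be finite and nonempty with $\rad(H)\le\eta\le1$. Put
\[
 Y_t(h):=\nu_t\bigl[f_r(\ip{\cdot}{u+h/\bar r})\bigr],\qquad\text{so that}\quad Y_t(0)=\sqrt t\,(R_t(ru)-1).
\]
There is a number $b$, depending only on $r$ and $H$, such that for all $1\le p\le t$, with $w_*=w(H)+\eta\sqrt p$,
\[
 \Bigl\|\max_{h\in H}|Y_t(h)|-|Y_t(0)|-b\Bigr\|_p\le C\eta\sqrt p+Cw_*\Bigl(\eta+(p/t)^{1/4}+\frac{w_*}{\sqrt t}\Bigr).
\]
\end{lemma}

\begin{proof}
The variables $a_i=\ip{\omega_i}u$ are independent of the family $(\ip{\omega_i}h)_{i\le t,\,h\in H}$. Put $\chi=f_r'/\bar r$, and define $\rho_a$ by
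\[
 f_r(a+y/\bar r)=f_r(a)+\chi(a)y+\rho_a(y).
\]
Then $\rho_a'(0)=0$. By Lemma~\ref{lem:f}, $|\rho_a''|\le3$ and $\chi(a)^2\le9(1+a^2)$. Accordingly, $Y_t(h)=Y_t(0)+L(h)+M(h)$, where
\[
 L(h)=t^{-1/2}\sum_i\chi(a_i)\ip{\omega_i}h
\]
and $M(h)$ is the centered sum of the terms $t^{-1/2}\rho_{a_i}(\ip{\omega_i}h)$.

\textbf{Step 1 (Linear term).} Let $\hat\alpha=(t^{-1}\sum_i\chi(a_i)^2)^{1/2}$ and $\alpha=\|\hat\alpha\|_2\le C$. By Bernstein's inequality,
\[
 \|\hat\alpha-\alpha\|_p\le\|\hat\alpha^2-\alpha^2\|_p^{1/2}\le C(p/t)^{1/4}.
\]
Each of the processes $L$ and $-L$ has the law of $\hat\alpha\ip g\cdot$, with $g$ independent of $\hat\alpha$. Set $b=\alpha\,\E\max_H\ip gh$. Since $\max_H\ip gh$ is $\eta$-concentrated with mean in $[0,w(H)]$, we get for either sign
\[
 \Bigl\|\max_H(\pm L)-b\Bigr\|_p\le C\eta\sqrt p+Cw(H)(p/t)^{1/4}.
\]

\textbf{Step 2 (Remainder).} Condition on $a=(a_i)$ and apply Lemma~\ref{lem:diff} with $A=H$ and the functions $\rho_{a_i}$. The set $V$ is the image of $\Omega H$ under a $3$-Lipschitz map that fixes $0$. Hence $\rad(V)\le3\rad(\Omega H)$ and $w(V)\le6w(\Omega H)$. By \eqref{eq:image},
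\[
 \Bigl\|\max_H\bigl|M(h)-\E[M(h)\mid a]\bigr|\Bigr\|_p\le\frac C{\sqrt t}\Bigl(w_*(\eta\sqrt t+w_*)+\eta\sqrt t\,w_*\Bigr).
\]
The conditional mean is explicit:
\[
 \E[\rho_{a_i}(\ip{\omega_i}h)\mid a]=c_h\cos ra_i,\qquad
 0\le c_h=\frac{1-e^{-r^2\|h\|^2/(2\bar r^2)}}{1-e^{-r^2/2}}\le\frac32\eta^2.
\]
So $\E[M(h)\mid a]=c_h\,\nu_t[\cos\ip\cdot{ru}]$. By (P1), its largest absolute value over $H$ has $L^p$ norm at most $C\eta^2\sqrt p$.

The lemma follows from the two steps and the identity
\[
 \max_H|Y_t(0)+L|=\max\Bigl\{Y_t(0)+\max_HL,\ -Y_t(0)+\max_H(-L)\Bigr\}.\qedhere
\]
\end{proof}

\section{Controlling All Chords via Patches}\label{sec:global}

The goal of this section is the following approximation.

\begin{proposition}[Gaussian approximation of quantiles]\label{prop:quant}
There is an absolute constant $\Lambda_0$ such that, for $\delta\le1/2$ and $t\ge\Lambda_0B^2$,
\[
 \bigl|q_\delta(\sqrt t\,\err_t)-Q\bigr|\le\frac{CB}{\log(t/B^2)}.
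\]
\end{proposition}

Throughout the section we fix such a $t$ and a finite nonempty set $\Z_0\subset\Z$. We write
\[
 \Lambda:=t/B^2,\qquad \ell:=B/\log\Lambda,\qquad p_0:=B^2\Lambda^{1/20},\qquad p_1:=B^2\Lambda^{1/10},
\]
and take $\Lambda_0$ as large as needed. For a sample of $s$ frequencies, let $D_s:=\sqrt s\max_{\Z_0}|R_s-1|$.

\subsection{Reduction to the Centers of the Patches}

\begin{lemma}[Reduction to few chords]\label{lem:reduce}
There are nonzero vectors $z_1,\dots,z_m$ and numbers $b_1,\dots,b_m$, with $\log m\le Cp_1$, such that for each integer $s\in[t,t^2]$,
\[
 \Pr\Bigl[\bigl|D_s-\max_{j\le m}\bigl(\sqrt s\,|R_s(z_j)-1|+b_j\bigr)\bigr|>C\ell\Bigr]\le Ce^{-p_0}.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1 (A scale for each chord).} Put $\hat\Delta=\Delta/\min\{\|\Delta\|,1\}$, so that $\hat\Delta\in\Z\cup S$ and $\|\hat\Delta\|\ge1$. By Lemma~\ref{lem:cover}, the set $\{\hat\Delta:\Delta\in\Z_0\}$ splits into at most $n^2$ pieces, each inside a translate of $T+T$. Apply (P6) to each piece. The right side of (P6) is translation invariant, so it is at most $CW$.

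There are at least $c\log\Lambda$ integers $k$ with $p_0\le2^k\le p_1$. For each $\Delta$ we can therefore choose one of them, called its \emph{level}, with
\[
 \diam A_k(\hat\Delta)\le\eta_k:=C\ell\,2^{-k/2}\le\Lambda^{-1/40}\le\tfrac14.
\]
A \emph{cluster} is a maximal set of chords that share the piece, the level $k$ and the part $A_k(\hat\Delta)$. There are at most $n^22^{2^k}$ clusters of level $k$.

\textbf{Step 2 (Coordinates on a cluster).} Fix a cluster of level $k$ and a member $\Delta_0$. Let $u=\Delta_0/\|\Delta_0\|$, and let $P$ be the orthogonal projection onto $u^\perp$. Every member $\Delta$ satisfies $\ip{\hat\Delta}u\ge\|\hat\Delta\|-2\eta_k\ge\|\hat\Delta\|/2$. We may thus write
\[
 \Delta=\lambda(u+v),\qquad \lambda=\ip\Delta u\ge\frac{\|\Delta\|}2,\qquad
 v=\frac{P(\hat\Delta-\hat\Delta_0)}{\ip{\hat\Delta}u},\qquad\|v\|\le2\eta_k.
\]
Let $r$ be $\lambda$ rounded up to a multiple of $t^{-5}$. Since $|\lambda-\|\hat\Delta_0\||\le\|\Delta-\hat\Delta_0\|\le2$, at most $5t^5$ values of $r$ occur in the cluster. The members that share a value of $r$ form a \emph{patch}, with \emph{center} $ru$.

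We have $\log(5t^5n^2)\le C(B^2+\log\Lambda)\le p_0\le2^k$. So there are at most $e^{2\cdot2^k}$ patches of level $k$, and at most $e^{Cp_1}$ in total.

For a patch, let $H$ be the set of the vectors $h=\bar rv$ of its members. As $\bar r\le2\|\hat\Delta\|$, each $h$ is $P(\hat\Delta-\hat\Delta_0)$ times a factor in $[0,4]$. Also $\hat\Delta-\hat\Delta_0\in T+T+T+T$. Hence
\[
 \rad(H)\le4\eta_k,\qquad w(H)\le CW.
\]
Let the $z_j$ be the centers of the patches, and let the $b_j$ be their offsets from Lemma~\ref{lem:patch}. None of these depends on $s$.

\textbf{Step 3 (Normalization and rounding).} We compare $\sqrt s\,(R_s(\Delta)-1)$ with $Y_s(h)=\nu_s[f_r(\ip\cdot{u+v})]$. First,
\[
 \nu_s\bigl[f_\lambda(\ip\cdot{u+v})\bigr]=\frac{1-e^{-\lambda^2(1+\|v\|^2)/2}}{1-e^{-\lambda^2/2}}\,\sqrt s\,(R_s(\Delta)-1).
\]
By concavity, the fraction lies between $1$ and $1+\|v\|^2\le1+4\Lambda^{-1/20}$. By Lemma~\ref{lem:conc}, $D_s\le C\sqrt{p_0}$ outside an event of probability $e^{-p_0}$. The fraction then causes an error of at most $CB\Lambda^{-1/40}\le C\ell$.

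Next, $u+v$ is an element of $S_\infty$ times a factor of at most $2$. Use Lemma~\ref{lem:cover}, \eqref{eq:image} with $p=s$, and Markov's inequality. Outside an event of probability $e^{-s}\le e^{-p_0}$, we get $|\ip{\omega_i}{u+v}|\le C\sqrt s$ for all $i$ and all chords. By the bound on $\partial_rf_r$, replacing $f_\lambda$ by $f_r$ then changes $\nu_s$ by at most $Cs^2t^{-5}\le C/t\le C\ell$.

\textbf{Step 4 (Union bound over patches).} Apply Lemma~\ref{lem:patch} to a patch of level $k$, with sample size $s$, $p=2^k$ and $\eta=4\eta_k$. Here $\eta\sqrt p\le C\ell$ and $w_*\le CB$. Each of $\eta$, $(p/s)^{1/4}$ and $w_*/\sqrt s$ is at most $C\Lambda^{-1/40}$. So the $L^p$ norm in that lemma is at most $C\ell$, and the error on the patch exceeds $e^3C\ell$ with probability at most $e^{-3\cdot2^k}$. The total over all patches is at most $\sum_{2^k\ge p_0}e^{-2^k}\le2e^{-p_0}$. Together with Step~3, this proves the lemma.
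\end{proof}

\subsection{Gaussian Replacement with Multiplicative Error}

Lindeberg's method applied to a smoothed maximum is a standard tool~\cite{Cha,CCK13}, and related large-deviation estimates appear in~\cite{KMB}. We prove the version we need.

\begin{lemma}[Replacement]\label{lem:lind}
Let $\xi^1,\dots,\xi^s$ be independent copies of a centered vector $\xi\in\R^m$, and let $\zeta$ be a centered Gaussian vector with the same covariance. Suppose that $\E e^{|\xi_j|/K}\le2$ and $\E e^{|\zeta_j|/K}\le2$ for all $j$, where $K$ is an absolute constant. For $b\in\R^m$ put
\[
 U=\max_j\Bigl(s^{-1/2}\sum_i\xi^i_j+b_j\Bigr),\qquad U'=\max_j(\zeta_j+b_j).
\]
Let $0<\beta\le c\sqrt s$, $p\ge\log m$, $y=4p/\beta$ and $\kappa=C\beta^3/\sqrt s$. Then for all $x$,
\[
 \Pr[U>x+y]\le e^\kappa\bigl(\Pr[U'>x]+2e^{-p}\bigr),\qquad
 \Pr[U\le x-y]\le e^\kappa\bigl(\Pr[U'\le x]+2e^{-p}\bigr).
\]
Both inequalities also hold with $U$ and $U'$ exchanged.
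\end{lemma}

\begin{proof}
Add a coordinate $0$, with $v_0=\xi_0=\zeta_0=0$ and $b_0=x$. For $v\in\R^m$ and $0\le j\le m$, define
\[
 \pi_j(v)=e^{\beta(v_j+b_j)}\Big/\sum_{l=0}^me^{\beta(v_l+b_l)}.
\]
Fix $v$ and $j$. Then $\pi_j(v+a\xi/\beta)=\pi_j(v)/A(a)$, where $A(a)=\sum_l\pi_l(v)e^{a(\xi_l-\xi_j)}$. Put
\[
 J=\sum_l\pi_l(v)e^{|\xi_l-\xi_j|/(14K)}\ge1.
\]
For $|a|\le1/(28K)$, the first three derivatives of $A$ are bounded in absolute value by $CJ$, and $1/A\le J$ by Jensen's inequality. Hence $|(1/A)'''|\le CJ^7$. The inequalities of Jensen and Cauchy--Schwarz give $\E J^7\le2$.

The first two derivatives of $1/A$ at $0$ are a linear and a quadratic form in $\xi$. Taylor's formula at $a=\beta/\sqrt s$ therefore gives
\[
 \E\,\pi_j(v+\xi/\sqrt s)=\pi_j(v)\bigl(1+\vartheta a^2+O(a^3)\bigr),
\]
where $|\vartheta|\le C$ and $\vartheta$ depends on the law of $\xi$ only through its covariance. The same expansion holds for $\zeta$. As $a\le c$, the two expectations are within a factor $e^{Ca^3}$ of each other, for every $v$.

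Replace the $s$ summands by independent copies of $\zeta$, one at a time. It follows that $\E\pi_j(s^{-1/2}\sum_i\xi^i)$ and $\E\pi_j(\zeta)$ are within a factor $e^\kappa$. This applies to $\pi_0$, and by summation to $1-\pi_0$. Finally, with $v^*=\max_{j\ge1}(v_j+b_j)$,
\[
 \mathbf 1\{v^*>x+y/2\}-e^{-p}\le1-\pi_0(v)\le\mathbf 1\{v^*>x-y/2\}+e^{-p}.
\]
Taking expectations and shifting $x$ gives all four inequalities.
\end{proof}

\subsection{From Probabilities to Quantiles}

\begin{proof}[Proof of Proposition~\ref{prop:quant}]
Take $z_j$ and $b_j$ from Lemma~\ref{lem:reduce}, and put $U'=\max_j(|G(z_j)|+b_j)$. Let $s\in[t,t^2]$. Apply Lemma~\ref{lem:lind} to the $2m$ coordinates $\pm\sqrt s\,(R_s(z_j)-1)$, with $p=Cp_1$ and $\beta=B\Lambda^{1/8}$. Its moment condition holds by Lemma~\ref{lem:f}. We have $4p/\beta\le CB\Lambda^{-1/40}$ and $\kappa\le CB^2\Lambda^{-1/8}$. Combining the two lemmas, we find $y=C\ell$ and $\alpha=Ce^{\kappa-p_0}$ such that for all $x$,
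\begin{align}
 \Pr[D_s>x+y]&\le e^\kappa\,\Pr[U'>x]+\alpha,\label{eq:a}\\
 \Pr[U'>x]&\le e^\kappa\,\Pr[D_s>x-y]+\alpha,\label{eq:b}\\
 \Pr[D_s\le x-y]&\le e^\kappa\,\Pr[U'\le x]+\alpha.\label{eq:c}
\end{align}
Put $\gamma=e^{-\ell^2/4}$. Since $B^2\ge1+\log(1/\delta)$, for large $\Lambda_0$ we have $\alpha\le\delta/\Lambda$ and $1-\gamma\ge c/\log^2\Lambda$. Thus
\[
 e^\kappa\le1/\gamma,\qquad\alpha<\delta(1-\gamma).
\]

The variable $U'$ has no atoms and is a $\sqrt2$-Lipschitz function of a standard Gaussian vector. Let $x_0=q_\delta(U')$, so that $\Pr[U'>x_0]=\delta=\tail(z)$ for some $z\ge0$. We use (P2) and the inequality $\tail(a+\ell)\le\gamma^2\tail(a)$, valid for $a\ge0$. By \eqref{eq:a},
\[
 \Pr[D_s>x_0+\sqrt2\,\ell+y]\le\gamma\delta+\alpha<\delta.
\]
For the other direction, let $x=x_0-2\sqrt2\,\ell$. If $z\ge\ell$, then $\Pr[U'>x]\ge\tail(z-\ell)\ge\delta/\gamma^2$, and \eqref{eq:b} gives
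\[
 \Pr[D_s>x-y]\ge\delta/\gamma-\alpha>\delta.
\]
If $z<\ell$, then $\Pr[U'\le x]\le\tail(\ell)\le\gamma^2/2$, and \eqref{eq:c} gives $\Pr[D_s\le x-y]\le\gamma/2+\alpha<1/2$. Again $\Pr[D_s>x-y]>\delta$.

We conclude that $|q_\delta(D_s)-x_0|\le C\ell$. As $x_0$ does not depend on $s$,
\[
 |q_\delta(D_t)-q_\delta(D_{t^2})|\le CB/\log(t/B^2).
\]
Apply this to each $t_j=t^{2^j}$. Since $B\ge1$, we have $\log(t_j/B^2)\ge2^j\log\Lambda$, so the errors add up to at most $C\ell$.

By the finite-dimensional central limit theorem, $D_{t_j}$ converges in law to $\max_{\Z_0}|G|$. This limit is a nonzero seminorm of a standard Gaussian vector. Its distribution function is therefore strictly increasing on $[0,\infty)$, and the quantiles converge. Hence $|q_\delta(D_t)-q_\delta(\max_{\Z_0}|G|)|\le C\ell$. Let $\Z_0$ increase to a countable dense subset of $\Z$ to finish the proof.
\end{proof}

\section{The Gaussian Supremum and the Threshold}\label{sec:final}

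Let $\Gamma:=\E\sup_\Z|G|$. Proposition~\ref{prop:quant} and Lemma~\ref{lem:conc} give $Q\le CB$. Applying (P1) to finite maxima then shows that
\begin{equation}\label{eq:Gamma}
 \Gamma\le Q+C<\infty.
\end{equation}

\subsection{Lower Bounds for the Gaussian Supremum}

\begin{lemma}[Separated chords]\label{lem:sep}
If $\Z$ contains $m\ge1$ points at pairwise distances greater than $2\rho$, then
\[
 \Gamma+1\ge(1-e^{-\rho^2/2})\bigl(\sqrt{\log m}-C\bigr).
\]
\end{lemma}

\begin{proof}
For each of these points $\Delta$, at most one other point $\Delta'$ has $\|\Delta+\Delta'\|\le\rho$. So we can keep at least $m/2$ of them such that $\|\Delta\pm\Delta'\|>\rho$ for all distinct pairs. With an independent standard normal $\xi$, set
\[
 F(\Delta)=(1-e^{-\|\Delta\|^2/2})G(\Delta)+e^{-\|\Delta\|^2/2}\xi .
\]
Then $\E\sup_\Z F\le\Gamma+1$, and $\E F(\Delta)F(\Delta')=\E\cos\ip g\Delta\cos\ip g{\Delta'}$. Now use the identity
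\[
 (\cos a-\cos b)^2=(1-\cos(a+b))(1-\cos(a-b))
\]
and the nonnegativity in \eqref{eq:coscov}. For distinct retained points they give
\[
 \E(F(\Delta)-F(\Delta'))^2\ge(1-e^{-\|\Delta+\Delta'\|^2/2})(1-e^{-\|\Delta-\Delta'\|^2/2})\ge(1-e^{-\rho^2/2})^2.
\]
The claim follows from (P3).
\end{proof}

\begin{lemma}[Short chords]\label{lem:short}
We have $w(S)\le C(\Gamma+1)$.
\end{lemma}

\begin{proof}
Assume $S\ne\emptyset$. Let $J$ be the centered Gaussian process on the unit sphere with covariance $\ip uv^2$. Every term in the power series of $\cosh-1$ in \eqref{eq:cov} is a positive semidefinite kernel. So, in law, $G(ru)$ is the sum of
\[
 \frac{r^2}{\sqrt2\,(e^{r^2/2}-1)}\,J(u)
\]
and an independent centered process. The coefficient is at least $1$ for $r\le1$. By Jensen's inequality, $\E\sup_S|J|\le\Gamma$. Moreover,
\[
 \E(J(u)-J(v))^2=\tfrac12\|u-v\|^2\|u+v\|^2\ge\min\{\|u-v\|^2,\|u+v\|^2\}.
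\]

Choose a maximal family $u_1,\dots,u_m\in S$ with $\|u_j\pm u_l\|>1/2$ for $j\ne l$. By (P3), $\sqrt{\log m}\le2\Gamma+C$. Let $S^j=\{u\in S:\|u-u_j\|\le1/2\}$. On $S^j$ the minimum above is $\|u-v\|^2$, so $\E\sup_{S^j}\ip gu\le\Gamma$ by (P3). The $2m$ sets $\pm S^j$ cover the symmetric set $S$. By (P1), $w(S)\le\Gamma+\sqrt{2\log(2m)}+C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:geom}]
Since $\delta\le1/2$, the claim is that $Q\asymp B$. We have seen that $Q\le CB$. A single chord has variance at least $1/2$, so $Q\ge c\sqrt{\log(1/\delta)}$. With \eqref{eq:Gamma}, this gives $\Gamma+1\le CQ$.

If $n\ge2$, apply Lemma~\ref{lem:sep} with $\rho=1/2$ to the $n-1$ chords from one point of a largest separated set to the others. This gives $\sqrt{\log n}\le C(\Gamma+1)$. Adding the bound of Lemma~\ref{lem:short}, we get $B\le CQ$.
\end{proof}

\subsection{Final Result: The Sharp Threshold}

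\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose the constant in $\theta$ large, and then $\e_0$ small enough that $\theta\le1/2$ and $1/(4\sqrt\e)\ge\Lambda_0$. Proposition~\ref{prop:quant} and Theorem~\ref{thm:geom} give, for every $\delta\le1/2$,
\begin{equation}\label{eq:key}
 t\ge\frac{B^2}{4\sqrt\e}\quad\Longrightarrow\quad(1-\theta/3)Q\le q_\delta(\sqrt t\,\err_t)\le(1+\theta/3)Q.
\end{equation}
Note that \eqref{eq:goal} has probability at least $1-\delta$ exactly when $q_\delta(\sqrt t\,\err_t)\le\e\sqrt t$.

In case (i), $t\ge cB^2/\e^2$, so \eqref{eq:key} applies. Since $(1+\theta/3)^2\le1+\theta$, part (i) follows.

For (ii), let $t\ge1$ be any integer with $\Pr[\err_t\le\e]\ge1-\delta$. We show below that $t\ge B^2/(4\sqrt\e)$. Then \eqref{eq:key} gives $\e^2t\ge(1-\theta/3)^2Q^2>(1-\theta)Q^2$, as required.

\textbf{Step 1 ($t\ge c/\e$).} Fix a chord $\Delta$ of length $r$, and condition on $\omega_2,\dots,\omega_t$. The event $|R_t(\Delta)-1|\le\e$ confines $\cos\ip{\omega_1}\Delta$ to an interval of length at most $2t\e(r/\bar r)^2$. Since $\arccos$ is H\"older continuous with exponent $1/2$, it confines $\ip{\omega_1}\Delta$ modulo $2\pi$ to two arcs of length at most $C\sqrt{t\e}\,r/\bar r$. A normal variable of variance $r^2$, taken modulo $2\pi$, has density at most $C\bar r/r$. Hence $1/2\le C\sqrt{t\e}$.

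\textbf{Step 2 ($W^2\le t\sqrt\e$).} Lemma~\ref{lem:conc} with $p=1$ gives $\sqrt{1+\mu_t}\le\sqrt{1+\e}+C/\sqrt t$. By Step~1, $\mu_t\le C\sqrt\e$. Let $t'=\lceil W^2/\sqrt\e\rceil$. At failure probability $1/2$ we have $B\le2W$, so \eqref{eq:key} applies to $t'$. It shows that the median of $\err_{t'}$ is at least $cW/\sqrt{t'}$. Thus $\mu_{t'}\ge c\e^{1/4}>\mu_t$ when $\e_0$ is small. The monotonicity in Lemma~\ref{lem:mean} gives $t>t'$.

\textbf{Step 3 ($\log(1/\delta)\le t\sqrt\e$).} Suppose not, and put $\delta'=e^{-t\sqrt\e}$. By Step~2, $\delta<\delta'<1/2$, and $B'=W+\sqrt{\log(1/\delta')}$ satisfies $B'^2\le4t\sqrt\e$. Applying \eqref{eq:key} with $\delta'$, we get
\[
 \e\sqrt t\ge q_{\delta'}(\sqrt t\,\err_t)\ge cB'\ge c\,\e^{1/4}\sqrt t,
\]
which is false when $\e_0$ is small.

Steps 2 and 3 give $B^2\le4t\sqrt\e$.
\end{proof}

\section{The Threshold on a Manifold}\label{sec:man}

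We return to a general bandwidth $\sigma$. The reach $\tau=\rch(\man)$ is the largest number such that every point at distance less than $\tau$ from $\man$ has a unique nearest point in $\man$. We use three known estimates, for $x,y\in\man$:
\begin{enumerate}[label=(M\arabic*)]
\item $\dist(y-x,T_x\man)\le\|y-x\|^2/(2\tau)$~\cite{Fed};
\item every unit vector of $T_x\man$ is within $\|x-y\|/\tau$ of $T_y\man$~\cite{BLW};
\item for $r\le\tau/4$, the part of $\man$ within distance $r$ of $x$ has volume at least $2^{-d}\vol(B^d_r)$~\cite{NSW}.
\end{enumerate}

\begin{proof}[Proof of Corollary~\ref{cor:man}(i)]
By (M1) and (M2), if both endpoints of a chord are within distance $r$ of $z\in\man$, then its direction is within $2r/\tau$ of $T_z\man$. For $r\le\tau/4$, the projection of this part of $\man$ onto $T_z\man$ therefore has a $2$-Lipschitz inverse, and the part has volume at most $2^d\vol(B^d_r)$. Together with (M3), this gives
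\begin{equation}\label{eq:pack}
 2^{-d}\frac{\vol(\man)}{\vol(B_r^d)}\le n_r\le4^d\frac{\vol(\man)}{\vol(B_r^d)}\qquad(r\le\tau/4).
\end{equation}
Hence $|\log n_\sigma-\log V_\man|\le Cd$. The closure of $S_\sigma$ contains the unit sphere of a tangent space, so $w(S_\sigma)^2\ge cd$.

It remains to show that $w(S_\sigma)^2\le C(d+\log V_\man)$. We follow the covering argument of Eftekhari and Wakin~\cite{EW}. For $\eta\le1$, \eqref{eq:pack} gives an $\eta^2\sigma$-net of $\man$ with at most $(4/\eta^2)^dV_\man$ points. If $\|x-y\|\ge3\eta\sigma$, the direction of $x-y$ is within $2\eta$ of the direction of a chord of the net. Otherwise $x$ and $y$ are within $4\eta\sigma$ of a net point $z$, and the direction is within $2\eta$ of the unit ball of $T_z\man$. That ball has an $\eta$-net of size at most $(3/\eta)^d$. So the $3\eta$-entropy of $S_\sigma$ is at most $C(\log V_\man+d\log(e/\eta))$, and Dudley's bound gives the claim. Now apply Theorems~\ref{thm:main} and~\ref{thm:geom}.
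\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:man}(ii)]
Put $k=\min\{2d,N\}$. By (P1), $|Q-\Gamma|$ is bounded for fixed $\delta$. By Theorem~\ref{thm:main}, it is enough to show that $\Gamma/\sqrt{k\log(1/\sigma)}\to1$ as $\sigma\to0$. Fix $\rho>0$. In this proof, implied constants may depend on $\man$ and $\rho$.

\emph{Lower bound.} Compose the map $(x',y')\mapsto x'-y'$ on $\man\times\man$ with the orthogonal projection onto $T_x\man+T_y\man$. The result is a submersion at $(x,y)$, so its image contains a $k$-dimensional ball. Thus $\Z$ contains $\Omega(\sigma^{-k})$ points at pairwise distances greater than $2\rho$. By Lemma~\ref{lem:sep},
\[
 \Gamma\ge(1-e^{-\rho^2/2})\sqrt{k\log(1/\sigma)}-O(1).
\]

\emph{Upper bound.} The expected supremum of $|G|$ over $0<\|\Delta\|\le\rho$ is $O(1)$, by \eqref{eq:Gamma} for a ball in $\R^N$. For the other chords, consider $F(\Delta)=(1-e^{-\|\Delta\|^2/2})G(\Delta)$. This process has the covariance \eqref{eq:coscov}. So its variances are at most $1/2$, and $\|F(\Delta)-F(\Delta')\|_2\le\|\Delta-\Delta'\|$. By (P3), the expected supremum of $F$ or $-F$ over a unit ball is at most $\sqrt N$.

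The set $\Z$ is covered by $O(\sigma^{-2d})$ unit balls by \eqref{eq:pack}, and by $O(\sigma^{-N})$ unit balls because $\man$ is bounded. By (P1) with $L=1/\sqrt2$, we get $\E\sup_\Z|F|\le\sqrt{k\log(1/\sigma)}+O(1)$. Therefore
\[
 \Gamma\le(1-e^{-\rho^2/2})^{-1}\sqrt{k\log(1/\sigma)}+O(1).
\]
Let $\sigma\to0$ and then $\rho\to\infty$.
\end{proof}

\end{document}
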